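# Conic sparsification by deleting one summand

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a proper cone with a θ-self-concordant barrier, every finite sum has an ε-sparsifier that preserves r given linear functionals of the weights and has at most $r+\lceil128\theta/\varepsilon^2\rceil$ summands. The proof minimizes one penalized barrier function. If the minimizer had too many summands, a trace estimate would let us delete one and lower the value. For fixed $\eta>0$, we deduce a randomized construction with $(1+\eta)r+O_\eta(\theta/\varepsilon^2)$ summands from a separation oracle. The two results give an elementary proof of Liu's sparsification theorem, including its algorithmic part.

## 1 Introduction

Let K be a proper cone of positive finite dimension, so K is closed, convex, pointed and has interior points. The relation $x\preceq_K y$ means $y-x\in K$. Fix $v_1,\dots,v_m\in K$ and put $Vx=\sum_i x_iv_i$ and $e=V\mathbf 1$. For $0<\varepsilon<1$, we call $w\in\mathbb R^m_+$ an ε-sparsifier when

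$$-\varepsilon e\preceq_K Vw-e\preceq_K\varepsilon e. \tag{1}$$

The weights must also satisfy $Aw=A\mathbf 1$, where A is a real matrix with columns $A_1,\dots,A_m$. Write $A_S$ for the submatrix on the columns in S. The *nullity* of w is $\nu(w)=\dim\ker A_{\operatorname{supp}w}$. It cannot grow when the support shrinks, and $|\operatorname{supp}w|\le\operatorname{rank}A+\nu(w)$.

Let $\phi:\operatorname{int}K\to\mathbb R$ be $C^3$ with positive definite Hessian, and set $\|h\|_z=(D^2\phi(z)[h,h])^{1/2}$. Then $\phi$ is a θ-self-concordant barrier [9] if it tends to $+\infty$ at the boundary of K and

$$|D^3\phi(z)[h,h,h]|\le2\|h\|_z^3,\qquad |D\phi(z)[h]|^2\le\theta\|h\|_z^2. \tag{2}$$

**Theorem 1.1** (Existence)**.** *Let K have a θ-self-concordant barrier. For any $v_1,\dots,v_m\in K$, any A of rank at most r and any $0<\varepsilon<1$, there is an ε-sparsifier w with*

$$Aw=A\mathbf 1,\qquad \nu(w)\le\lceil128\theta/\varepsilon^2\rceil,$$

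$$|\operatorname{supp}w|\le\min\Big\{\dim\operatorname{span}\{(v_i,A_i):i\in[m]\},\ r+\lceil128\theta/\varepsilon^2\rceil\Big\}.$$

For algorithms we use the oracle model of Reis and Rothvoss [11, Section 4]. There, solving a convex program given by a separation oracle counts as a polynomial-time step. A partial coloring is a point of the cube $[-1,1]^m$ with a fixed fraction of its coordinates equal to $\pm1$.

**Theorem 1.2** (Construction)**.** *For each $\eta>0$ there is a constant $C_\eta$ with the following property. In the setting of Theorem 1.1, suppose we are given a strong separation oracle for K and the number θ, or any upper bound to use in its place. Then $O_\eta(\log(m+1))$ randomized polynomial-time partial colorings produce, with probability at least $0.99$, an ε-sparsifier with $Aw=A\mathbf 1$ and*

$$|\operatorname{supp}w|\le\min\Big\{\dim\operatorname{span}\{(v_i,A_i):i\in[m]\},\ (1+\eta)r+C_\eta\theta/\varepsilon^2\Big\}.$$

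*Each coloring solves one convex program, and the barrier is never evaluated.*

Together these statements contain all of Liu's theorem [8, Theorem 1.1]. The sum e may lie on the boundary of K, and $\phi$ need not be logarithmically homogeneous.

**Comparison with prior proofs.** Saunderson [14] carried spectral sparsification [2] over to cones. Liu [8] obtained the linear dependence on θ for all barriers, with exact constraints. That proof combines Boolean hypercontractivity, a volume theorem for $B\cap(-B)$ [12, Theorem 22] and Gaussian partial coloring in a subspace [11, Theorem 6]. We use none of these.

The closest argument is Friedland's [4, Theorem 3.6]. It proves the nullity bound for interior sums, with $2^{14}$ in place of 128, and gives no algorithm. It runs in rounds. Each round takes the John ellipsoid of a section of the cube and minimizes a two-sided barrier minus the John quadratic form. Second-order optimality and a count of singular values then give a partial coloring, and the errors of the rounds are summed.

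We share two ingredients with Friedland: a penalized minimum of a two-sided barrier, and the bound on the total local norm of the summands by the gradient. The change is to penalize the nullity itself and to let the tolerance vary. Deleting a single summand is then enough. The proof of Theorem 1.1 has no John ellipsoid, no partial coloring, no rounds and no accumulation of errors. Rounds return only in Theorem 1.2, which is stated in terms of them.

Other ingredients also have precedents. Optimizing the shift of a barrier is the regularization idea of [1, 10, 7]. Removing the weight of least second-order cost at a stationary point is the pruning rule of Hassibi and Stork [5]. For positive semidefinite matrices, [16, Appendix G] removes terms along constraint-preserving directions using the inverse-trace barriers of [2]. In Section 4, the random linear objective comes from Eldan and Singh [3] and the union bound over saturated sets from Rothvoss [13]. The outer loop is that of [12, 8].

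## 2 Estimates from a barrier

We need three textbook facts [9, Chapter 5]. The last two also appear in [8, 4]. We include the proofs.

**Lemma 2.1.** *Let $z\in\operatorname{int}K$.*

(a) *If $\|h\|_z\le1/2$, then $z+h\in\operatorname{int}K$ and $\phi(z+h)\le\phi(z)+D\phi(z)[h]+\|h\|_z^2$.*

(b) $-D\phi(z)[z]\le\theta$.

(c) *If $v\in K$, then $\|v\|_z\le-D\phi(z)[v]$. In particular $\theta\ge1$.*

*Proof.* For $y\ne0$ put $a=\|y\|_z$ and $f(s)=\phi(z+sy)$, on the largest interval $[0,T)$ where this is defined. By (2), the function $(f'')^{-1/2}$ is 1-Lipschitz. Hence

$$f''(s)\ge\frac{a^2}{(1+as)^2},\qquad\text{and}\qquad f''(s)\le\frac{a^2}{(1-as)^2}\quad\text{if }as<1.$$

For $y=h$, the upper bound keeps f bounded on $[0,\min\{T,1\})$, so $T>1$. The Taylor remainder at $s=1$ is at most $a^2\int_0^1(1-s)(1-s/2)^{-2}ds\le a^2$. This proves (a).

If $f'(0)>0$, then $1/f'$ stays positive and has derivative at most $-1/\theta$ by (2). Thus $Tf'(0)\le\theta$. For $y=-z$ we have $T=1$, which proves (b).

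For $y=v$ we have $T=\infty$ from every starting point on the ray, so $f'\le0$ throughout. Therefore $-f'(0)\ge\int_0^\infty f''\ge a$. Comparing this with (2) gives $\theta\ge1$. □

## 3 Deletion at a minimum

Carathéodory's argument deletes a summand by moving along a kernel vector. The next lemma finds a kernel vector whose effect on the sum is small. Its proof is the usual trace estimate for a sum of rank-one maps.

**Lemma 3.1.** *Let $(y_i)_{i\in S}$ be finitely many vectors in a Euclidean space with norm $|\cdot|$. Every subspace $L\subseteq\mathbb R^S$ of dimension $k\ge1$ contains an x with*

$$\|x\|_\infty=1,\qquad\Big|\sum_i x_iy_i\Big|\le\frac1k\sum_i|y_i|.$$

*Proof.* Put $Yx=\sum_i x_iy_i$, and let ρ be the minimum of $|Yx|$ over $x\in L$ with $\|x\|_\infty=1$. We may assume $\rho>0$, so Y is injective on L. Let $Ry$ be the point of L that Y maps to the orthogonal projection of y onto $YL$. Then $\|Ry\|_\infty\le|y|/\rho$. The map $RY$ is a projection of $\mathbb R^S$ onto L, so

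$$k=\operatorname{tr}(RY)=\sum_i(Ry_i)_i\le\frac1\rho\sum_i|y_i|.\qquad\square$$

*Proof of Theorem 1.1.* Put $\lambda=8\theta/\varepsilon$ and $n=\lceil128\theta/\varepsilon^2\rceil$. The error vectors available at nullity at most k form the set

$$Z_k=\{Vw-e:\ w\ge0,\ Aw=A\mathbf 1,\ \nu(w)\le k\}.$$

This is a finite union of polyhedra, so it is closed. We seek $z\in Z_n$ with $\varepsilon e\pm z\in K$. Since $0\in Z_m$, we may assume $m>n$.

Fix $u\in\operatorname{int}K$ with $e\preceq_K u$, taking $u=e$ if e is interior. Add a constant to $\phi$ so that $\phi(\varepsilon u/2)=0$. We minimize

$$F(z,t,k)=\lambda t+\phi(tu+z)+\phi(tu-z)-\frac{4\lambda^2}{k} \tag{3}$$

over integers $n\le k\le m$, points $z\in Z_k$ and numbers $t>0$ with $tu\pm z\in\operatorname{int}K$.

*A minimizer exists and has $t\le\varepsilon$.* Bound both barrier terms from below by the tangent plane of $\phi$ at $\varepsilon u/2$. The terms in z cancel. For $t\ge\varepsilon/2$, Lemma 2.1(b) and $4\lambda^2/n\le2\theta$ give

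$$F(z,t,k)\ge\lambda t-2\theta\Big(\frac{2t}{\varepsilon}-1\Big)-2\theta=\frac{4\theta t}{\varepsilon}.$$

The sublevel set $\{F\le4\theta\}$ contains $(0,\varepsilon/2,m)$, and by this bound $t\le\varepsilon$ on it. Its points therefore satisfy $\varepsilon u\pm z\in K$, so it is bounded because K is pointed. It is closed because $\phi$ is bounded below on bounded sets and diverges at the boundary. Fix a minimizer $(z,t,k)$.

*The minimizer has $k=n$.* Suppose $k>n$, and write $z=Vw-e$ as in the definition of $Z_k$. Then $\nu(w)=k$, since otherwise replacing k by $k-1$ would lower F. Put $z_\pm=tu\pm z$, and define a Euclidean norm and a linear functional by

$$|y|^2=\|y\|_{z_+}^2+\|y\|_{z_-}^2,\qquad \ell=-D\phi(z_+)-D\phi(z_-).$$

Lemma 2.1(c) gives $|v|\le\ell(v)$ for $v\in K$, and stationarity in t gives $\ell(u)=\lambda$. Since $Vw=e+z\preceq_K2u$,

$$\sum_i|w_iv_i|\le\ell(Vw)\le2\lambda.$$

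Let $S=\operatorname{supp}w$. Apply Lemma 3.1 to the vectors $w_iv_i$ and the k-dimensional space $\ker(A_S\operatorname{diag}(w_S))$. We get x in this space with $\|x\|_\infty=1$ such that $h=\sum_i x_iw_iv_i$ satisfies

$$|h|\le2\lambda/k\le\varepsilon/8.$$

After a change of sign, $x_j=-1$ for some j.

For $|s|\le1$, the weights $w_i(1+sx_i)$ on S show that $z+sh\in Z_k$. Stationarity at $s=0$ gives $D\phi(z_+)[h]=D\phi(z_-)[h]$. At $s=1$ the index j leaves the support. The kernel then loses the vector $(w_ix_i)_{i\in S}$, so $z+h\in Z_{k-1}$. Apply Lemma 2.1(a) to $z_++h$ and $z_--h$. Both points are interior and the linear terms cancel, so

$$F(z+h,t,k-1)-F(z,t,k)\le\frac{4\lambda^2}{k^2}-\frac{4\lambda^2}{k(k-1)}<0.$$

This contradicts minimality.

We have found $z\in Z_n$ with $\varepsilon u\pm z\in K$. For interior e this is (1). For boundary e, let $u\to e$ within $e+\operatorname{int}K$. The points z stay bounded, and any limit point lies in $Z_n$ and satisfies $\varepsilon e\pm z\in K$.

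Finally, Carathéodory's theorem for cones shrinks the support until the vectors $(v_i,A_i)$ on it are linearly independent. This keeps $Vw$ and $Aw$ fixed and does not increase $\nu(w)$. □

## 4 Partial colorings from an oracle

The minimization in (3) is not convex, and it uses $\phi$. We now show that the statement of Theorem 1.1 alone forces a random convex program to return a partial coloring.

Fix $0<\gamma\le1$. Say that $B\subseteq\mathbb R^S$ *shatters* $D\subseteq S$ if its coordinate projection to $\mathbb R^D$ contains a translate of $[0,\gamma]^D$. The following is a volume form of the Sauer–Shelah lemma, with the usual induction; compare [6, 15].

**Lemma 4.1.** *If a compact convex set $B\subseteq[0,1]^s$ shatters no set of size d, then $\operatorname{vol}B\le2^s\gamma^{s-d}$.*

*Proof.* Induct on s. If $d=0$ then B is empty, and if $d\ge s$ the bound is trivial. Otherwise let $\xi$ be the last coordinate vector, let P be the projection along $\xi$, and put $B'=B\cap(B-\gamma\xi)$. Passing from B to $B'$ shortens each chord parallel to $\xi$ by at most γ. Hence

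$$\operatorname{vol}_sB\le\gamma\operatorname{vol}_{s-1}(PB)+\operatorname{vol}_sB'.$$

The set $PB$ shatters no set of size d. No slice of $B'$ orthogonal to $\xi$ shatters a set D of size $d-1$, since $B\supseteq B'+[0,\gamma]\xi$ would then shatter $D\cup\{s\}$. By induction and Fubini's theorem, each term on the right is at most $2^{s-1}\gamma^{s-d}$. □

Measure the relative error of a change of weights by

$$N(x)=\min\{t\ge0:\ te\pm Vx\in K\}.$$

This is a seminorm on $\mathbb R^m$, and $N(x)\le\|x\|_\infty$.

**Lemma 4.2.** *In the setting of Theorem 1.1, let $n>128\theta$ be an integer with $m\ge r+4n$. Put*

$$\delta=\sqrt{128\theta/n},\qquad\gamma=8^{-m/n},\qquad\mu=\frac{\gamma n}{3\delta}.$$

*Draw g uniformly from $[0,1]^m$, and let x maximize $\langle g,x\rangle-\mu N(x)$ over $[-1,1]^m\cap\ker A$. Then $N(x)\le m/\mu$. With probability at least $1-2^{-m}$, at least n coordinates of x equal $\pm1$.*

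*Proof.* Comparison with the point 0 gives $\mu N(x)\le\langle g,x\rangle\le m$. For $S\subseteq[m]$ define the compact convex set

$$B_S=\{y\in[0,1]^S:\ |\langle y,h\rangle|\le\mu N(h)\text{ for all }h\in\ker A\text{ supported in }S\}.$$

If $S=\{i:|x_i|<1\}$, then x can move a little in both directions along each such h. Optimality and the triangle inequality for N then give $g_S\in B_S$.

We claim that no $B_S$ shatters a set $D\subseteq S$ of size $r+2n$. Apply Theorem 1.1 to the summands and columns indexed by D, with tolerance $\delta<1$. It gives weights w with at most $r+n$ nonzero entries. The vector $h=w-\mathbf 1_D$ lies in $\ker A$, is supported in D, and has $\|h\|_1\ge n$. Also $N(h)\le\delta$, because $\sum_{i\in D}v_i\preceq_K e$. The functional $\langle\cdot,h\rangle$ varies by at least $\gamma n$ on any translate of $[0,\gamma]^D$. On $B_S$ it varies by at most $2\mu\delta<\gamma n$. This proves the claim.

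For each fixed S with $|S|\ge r+3n$, Lemma 4.1 now gives

$$\mathbb P[g_S\in B_S]\le2^m\gamma^n=4^{-m}.$$

There are at most $2^m$ such sets. Outside an event of probability $2^{-m}$, fewer than $r+3n\le m-n$ coordinates have $|x_i|<1$. □

*Proof of Theorem 1.2.* Condition (2) persists when θ increases, so any upper bound may serve as θ. Put $\beta=\eta/(1+\eta)$ and take $C_\eta\ge1024$. Begin with unit weights, and perform the following round as long as $b=|\operatorname{supp}w|$ exceeds $(1+\eta)r+C_\eta\theta/\varepsilon^2$.

Set $n=\lfloor(b-r)/4\rfloor$. Since $b-r>1024\theta$ and $b-r\ge\beta b$, we have $n>128\theta$ and $n\ge\beta b/8$. Apply Lemma 4.2 to the b summands $w_iv_i$ and columns $w_iA_i$ on the support. Replacing x by $-x$ if necessary, at least $n/2$ coordinates equal $-1$. Multiply each $w_i$ by $1+x_i$. This leaves $Aw$ unchanged and keeps at most $(1-\beta/16)b$ summands. The error relative to the current sum is at most

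$$\frac b\mu=3\,\frac bn\,8^{b/n}\sqrt{\frac{128\theta}{n}}\le c_\eta\sqrt{\frac\theta b},$$

where $c_\eta$ depends only on η, because $b/n\le8/\beta$.

The sizes b decrease geometrically, so there are $O_\eta(\log(m+1))$ rounds. The probability that some round fails is at most $\sum_{b>1024}2^{-b}<0.01$. Every round starts with $b>C_\eta\theta/\varepsilon^2$, so the errors $\delta_j$ of the rounds satisfy

$$\sum_j\delta_j\le\frac{c_\eta\,\varepsilon}{\sqrt{C_\eta}\,\big(1-\sqrt{1-\beta/16}\big)}\le\frac\varepsilon2$$

once $C_\eta$ is large. Then $\prod_j(1-\delta_j)\ge1-\varepsilon$ and $\prod_j(1+\delta_j)\le\exp(\varepsilon/2)\le1+\varepsilon$, which gives (1). A final Carathéodory reduction, by Gaussian elimination, gives the bound by the dimension of the span.

It remains to check the use of the oracle. The program in Lemma 4.2 maximizes $\langle g,x\rangle-\mu t$ over

$$\{(x,t)\in\ker A\times[0,2]:\ \|x\|_\infty\le1,\ te\pm Vx\in K\}.$$

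This convex set is bounded, and it contains every $(x,t)\in\ker A\times[1,2]$ with $\|x\|_\infty\le1$. Its only constraints that are not explicit linear ones are the two memberships in K. Querying the oracle at $te+Vx$ and $te-Vx$ separates these. □

## References

[1] Z. Allen-Zhu, Z. Liao and L. Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. *STOC* (2015).

[2] J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing* 41(6) (2012), 1704–1721.

[3] R. Eldan and M. Singh. Efficient algorithms for discrepancy minimization in convex sets. arXiv:1409.2913 (2014).

[4] O. Friedland. Variational sparsification, functional Helly theorems, and distance to the cube. arXiv:2610.36917 (2026).

[5] B. Hassibi and D. G. Stork. Second order derivatives for network pruning: Optimal Brain Surgeon. *Advances in Neural Information Processing Systems* 5 (1993).

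[6] D. Haussler and P. M. Long. A generalization of Sauer's lemma. *Journal of Combinatorial Theory, Series A* 71(2) (1995), 219–240.

[7] L. C. Lau, R. Wang and H. Zhou. Spectral sparsification by deterministic discrepancy walk. *SOSA* (2025).

[8] Y. Liu. Linear-size sparsification from self-concordant barriers. hexagon:2611.00696v1 (2026).

[9] Y. Nesterov. Lectures on convex optimization. Springer, 2018.

[10] L. Pesenti and A. Vladu. Discrepancy minimization via regularization. *SODA* (2023).

[11] V. Reis and T. Rothvoss. Vector balancing in Lebesgue spaces. *Random Structures & Algorithms* 62(3) (2023), 667–688. arXiv:2007.05634.

[12] V. Reis and T. Rothvoss. Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147 (2026).

[13] T. Rothvoss. Constructive discrepancy minimization for convex sets. arXiv:1404.0339 (2014).

[14] J. Saunderson. Sparsification of sums with respect to convex cones. arXiv:2512.21812 (2025).

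[15] R. Vershynin. Integer cells in convex sets. arXiv:math/0403278 (2004).

[16] How many circuits does randomized quantum synthesis need? Preprint, arXiv:2612.45680.
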